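# Lower bounds for stochastic collocation via transformed $\ell_1$ minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformed $\ell_1$ (TL1) minimization with a small parameter $a$ has been proposed for computing polynomial chaos coefficients from few samples. We prove lower bounds on the worst-case error of its global minimizers over the unit $\ell_1$ ball of $\mathbb R^N$. For Legendre expansions of fixed total degree in any dimension, we determine how many uniform random samples are needed, at a fixed failure probability, to bound the $\ell_1$ error by a fixed multiple (at least 4) of the best $s$-term error. The number is of order $\kappa\log(eN/\kappa)$, where $\kappa=\min\{N,s+1/a\}$. For Gaussian matrices with $M$ rows we find the sharp exponent of the loss. If $n=M/\log(eN/M)$ and $N/M$ are large, and $1/(an)$ lies between 1 and a small power of $N/M$, the worst-case $\ell_2$ error is $n^{-1/2}(an)^{-1\pm\varepsilon}$ up to constants. For every underdetermined matrix and every $s\ge2$, the error constant grows at least logarithmically in $1/a$ as $a\to0$.

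**Key words.** Stochastic collocation, transformed $\ell_1$ penalty, compressive sensing, instance optimality, sample complexity

## 1. Introduction

We study how many samples are needed to approximate a function whose generalized polynomial chaos (gPC) coefficients are compressible but not exactly sparse. In uncertainty quantification each sample is an expensive simulation, so the number $M$ of samples is far below the number $N$ of coefficients. The standard method is $\ell_1$ minimization [12, 18]. With a suitable matrix and $M$ of order $s\log(eN/s)$, its error is controlled by the best $s$-term approximation error, and no method can use fewer samples in order [2, 3, 4].

Nonconvex penalties are used to obtain sparser solutions. For the uniform recovery of exactly sparse vectors they are at least as good as the $\ell_1$ norm [6], and their robustness to noise is studied in [11]. Zhang and Xin [19] analyzed the TL1 penalty $P_a$, which tends to the $\ell_0$ count as $a\to0$, and proved exact and stable recovery of sparse vectors after a rescaling of the data; see also [10]. For compressible vectors, Saab and Yılmaz [13] proved instance optimality of $\ell_p$ minimization. Woodworth and Chartrand [16] treated a class that includes bounded penalties, with the error measured by the penalty itself. On the negative side, [20] gives lower bounds for local minimizers in noisy regression with specially constructed designs.

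Guo, Li and Liu [7] applied TL1 minimization to stochastic collocation. For Legendre polynomials of total degree $P$ and a number of uniform samples of order
$$(1+1/a)^2\,3^P s\log^3(2s)\log N,\tag{1.1}$$
they state that the minimizer $\hat x$ satisfies
$$\|\hat x-x\|_2\le C_0s^{-1/2}P_a(x-x_{[s]})\tag{1.2}$$
for every coefficient vector $x$, where $x_{[s]}$ keeps the $s$ largest entries. They note that this gives a bound $Cs^{-1/2}\|x-x_{[s]}\|_1$. For non-sparse functions they propose trying several values of $a$ and keeping the sparsest solution. The count (1.1) deteriorates as $a\to0$, although small values of $a$ do well in experiments. In the sparse case, [19, Remark 2.3] attributes such deterioration to the lack of homogeneity and to a suboptimal analysis.

We show that for compressible vectors the deterioration is real, and we quantify it. Normalize $\|x\|_1\le1$; for $\|x\|_1\le L$, replace $a$ by $a/L$. There are three results.

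1. *Legendre collocation* (Theorems 4.4 and 4.5). Fix the degree and the failure probability, and let $\kappa=\min\{N,s+1/a\}$. Order $\kappa\log(eN/\kappa)$ uniform random samples are necessary and sufficient for $\|\hat x-x\|_1\le K\|x-x_{[s]}\|_1$ with a fixed $K\ge4$. So the product $(1+1/a)^2s$ in (1.1) can be improved to the sum $s+1/a$, and for this estimate no further.
2. *Gaussian matrices* (Theorem 4.7). Let $n=M/\log(eN/M)$ and $N/M$ be large, and let $1\le1/(an)\le(N/M)^c$ with $c=c(\varepsilon)$. The worst-case $\ell_2$ error exceeds the rate $n^{-1/2}$ of $\ell_1$ minimization by the factor $(an)^{-1\pm\varepsilon}$.
3. *All matrices* (Theorem 4.1). If $M<N$, $s\ge2$ and $aN$ is small, the constant $K$ is at least of order $\log(1/(aN))/\log(eN/s)$, however the points are chosen. A companion $\ell_2$ bound shows that (1.2) cannot hold without a restriction on the size of $x$.

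The lower bounds of [2, 3, 4] apply to all decoders and do not involve $a$. We know of no earlier lower bound for this problem that grows as $a\to0$. Our results concern global minimizers and the worst vector for the given matrix, so they do not conflict with the experiments in [7].

Section 2 sets up the problem and Section 3 develops the deterministic tools. Section 4 contains the main results, and Section 5 concludes. Three longer proofs are in the appendices.

## 2. gPC expansion and problem setup

Let $\Phi_1,\dots,\Phi_N$ be the tensor Legendre polynomials of total degree at most $P\ge1$ in $d\ge1$ variables, so that $N=\binom{d+P}{P}$. They are orthonormal for the uniform probability measure on $[-1,1]^d$. The polynomial with multi-index $\alpha$ has squared supremum norm $\prod_i(2\alpha_i+1)\le3^P$. For independent uniform points $z^1,\dots,z^M$, the collocation matrix is
$$A=(\Phi_j(z^i))\in\mathbb R^{M\times N}.$$
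As in [7], $B$ denotes a general $M\times N$ matrix. Given the data $Bx$, a *minimizer* $\hat x$ is any global solution of
$$\min_v P_a(v)\quad\text{subject to } Bv=Bx,\qquad P_a(v)=\sum_{i=1}^N\frac{(a+1)|v_i|}{a+|v_i|}.$$
Minimizers exist. Indeed, $P_a$ is nonnegative and concave on each orthant, so its minimum over the feasible part of an orthant is attained at a vertex.

We write $x_T$ for the restriction of $x$ to a set $T$, and $\sigma_m(x)=\|x-x_{[m]}\|_1$. Thus $\sigma_0(x)=\|x\|_1$, and $\sigma_{m+m'}(x+y)\le\sigma_m(x)+\sigma_{m'}(y)$.

**Definition 2.1.** For $q\in\{1,2\}$, let $\Gamma_q(B,a,s)$ be the smallest constant $\Gamma$ such that
$$\|\hat x-x\|_q\le\Gamma\,\sigma_s(x)$$
for all $x$ with $\|x\|_1\le1$ and all minimizers $\hat x$. It is $\infty$ if no such constant exists.

Since $P_a(Lv)$ is a constant multiple of $P_{a/L}(v)$, the best constant on the ball of radius $L$ is $\Gamma_q(B,a/L,s)$. Decreasing the parameter is therefore the same as increasing the amplitude.

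For $1\le M<N$ we put
$$H=\log(eN/M),\qquad n=M/H,\qquad\text{so that}\quad\log(eN/n)=H+\log H\le2H.\tag{2.1}$$
By the Kashin–Garnaev–Gluskin theorem, the best possible worst-case $\ell_2$ error on the unit $\ell_1$ ball is of order $\min\{1,n^{-1/2}\}$ [5, Chapter 10].

## 3. Preliminaries

### 3.1. Null space constants

Following [2], let $\Lambda_q(m)\in[0,\infty]$ be the smallest constant such that
$$\|h\|_q\le\Lambda_q(m)\,\sigma_m(h)\quad\text{for all }h\in\ker B.$$
It is nondecreasing in $m$, and $\Lambda_1(m)\le1+\sqrt m\,\Lambda_2(m)$. If $M<N$, then $\Lambda_1(m)\ge1$ and $\Lambda_q(M+1)=\infty$. In that case a finite $\Lambda_q(m)$ is attained by a nonzero $h$, by compactness.

The usual splitting into consecutive blocks of $k$ sorted entries [5, Chapter 6] shows that
$$x-x_{[m+k]}=\sum_jv^j,\quad\text{with each }v^j\text{ being }k\text{-sparse and }\sum_j\|v^j\|_2\le\frac{\sigma_m(x)}{\sqrt k}.\tag{3.1}$$

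The next two lemmas are known. We include the short proofs in the form that we need.

**Lemma 3.1** (cf. [2]). $\Gamma_q(B,a,s)\ge\Lambda_q(2s)$.

*Proof.* Assume $\Gamma_q<\infty$, and let $h\in\ker B$ with $\|h\|_1\le1$. The $s$-sparse vector $-h_{[s]}$ is the minimizer for its own data. The vector $x=h-h_{[s]}$ has the same data, so $\|h\|_q\le\Gamma_q\sigma_s(x)=\Gamma_q\sigma_{2s}(h)$. $\square$

**Lemma 3.2** (cf. [4]). *If $M<N$ and $1\le u<N$ is an integer, then $\Lambda_1(2u)\ge\frac13\big(N/(4u)\big)^{u/(2M)}$.*

*Proof.* Assume $\Lambda=\Lambda_1(2u)<\infty$. There are at least $(N/(4u))^{u/2}$ subsets of $\{1,\dots,N\}$ of size $u$ whose pairwise intersections have size less than $u/2$ [5, Lemma 10.12]. Let $w$ be the difference of two of their indicator vectors. Its support $U$ satisfies $u<|U|\le2u$. If $By=Bw$, then
$$u<\|w\|_1\le\|w-y\|_1+\|y_U\|_1\le\Lambda\|y_{U^c}\|_1+\|y_U\|_1\le\Lambda\|y\|_1.$$
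So the indicator vectors are $u/\Lambda$-separated in a ball of radius $u$ of the quotient space $\ell_1^N/\ker B$. This space has dimension at most $M$. Comparing volumes, their number is at most $(1+2\Lambda)^M\le(3\Lambda)^M$. $\square$

### 3.2. The TL1 penalty

We use the normalized penalty
$$p(v)=\frac{P_a(v)}{a+1}=\sum_i\rho(|v_i|),\qquad\rho(t)=\frac t{a+t}.$$
It is subadditive, and $p(v)\le m+\sigma_m(v)/a$ for every $m\ge0$. Our arguments rest on the following converse.

**Lemma 3.3.** *If $m\ge1$ is an integer and $p(v)\le m$, then $\sigma_m(v)\le a\,p(v)\le ma$.*

*Proof.* We may assume $m<N$. Let $t$ be the $m$th largest modulus of an entry of $v$. Then $p(v)\ge(mt+\sigma_m(v))/(a+t)$, that is, $\sigma_m(v)\le a\,p(v)+t(p(v)-m)$. $\square$

The first consequence is a sufficient condition for stability.

**Lemma 3.4.** *Let $k\ge1$ be an integer with $k\ge s+\sigma_s(x)/a$, and suppose that $\Lambda_2(0)\le1/(4\sqrt{2k})$. Then every minimizer satisfies*
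$$\|\hat x-x\|_1\le4\sigma_s(x),\qquad\|\hat x-x\|_2\le\sigma_s(x)/\sqrt{2k}.$$

*Proof.* Put $h=\hat x-x$ and $\sigma=\sigma_s(x)$, and let $T$ index the $s$ largest entries of $x$. Minimality and subadditivity give
$$p(\hat x_{T^c})\le p(x)-p(\hat x_T)\le p(h_T)+\sigma/a\le k.$$
By Lemma 3.3, $\sigma_k(\hat x_{T^c})\le\|h_T\|_1+\sigma$. Since $h=h_T+\hat x_{T^c}-x_{T^c}$, it follows that $\sigma_{2k}(h)\le\|h_T\|_1+2\sigma$.

Any set of at most $2k$ entries of $h$ has $\ell_1$ norm at most $\sqrt{2k}\|h\|_2\le\|h\|_1/4$. Hence $\|h\|_1\le\|h\|_1/2+2\sigma$, which is the first bound. The second follows from the hypothesis on $\Lambda_2(0)$. $\square$

The second consequence produces bad vectors. Up to sign, the tail of a kernel vector has the same data as its $m$ largest entries. The penalty charges at most $m$ for those entries, however large they are, and so it can prefer them to the tail.

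**Proposition 3.5.** *Let $M<N$, $m\ge1$, $q\in\{1,2\}$ and $\Lambda_q(2m)<\infty$.*

(i) *There is an $x$ with $\|x\|_1=1$ for which every minimizer satisfies*
$$\|\hat x-x\|_q\ge\Lambda_q(m)-ma\,\Lambda_q(2m).$$

(ii) *If $2ma\,\Lambda_1(2m)<1$, there are an $x$ with $\|x\|_1\le1$ and an $m$-sparse $w$ such that $Bw=Bx$ and $\|w-x\|_1=\Lambda_1(m)/2$. The vector $w$ is the unique minimizer for every parameter in $(0,a]$, and it is the unique sparsest solution.*

*Proof.* (i) Choose $h\in\ker B$ with $\sigma_m(h)=1$ and $\|h\|_q=\Lambda_q(m)$. Put $w=h_{[m]}$ and $x=w-h$. Since $w$ is feasible, $p(\hat x)\le m$. By Lemma 3.3, the kernel vector $g=\hat x-w$ has $\sigma_{2m}(g)\le ma$. Thus $\|g\|_q\le ma\Lambda_q(2m)$, and $\hat x-x=h+g$.

(ii) Choose $h\in\ker B$ with $\sigma_m(h)=1/2$ and $\|h\|_1=\Lambda_1(m)/2$. Obtain $w$ from $h_{[m]}$ by deleting the entries of modulus less than $1/(2m)$. Then $x=w-h$ has $\|x\|_1\le1$.

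Let $S$ be the support of $w$ and $g=\hat x-w$. Since $\rho$ is increasing and concave, with $\rho(0)=0$ and $\rho\le1$,
$$\rho(|w_i|)-\rho(|w_i+g_i|)\le|g_i|/|w_i|\le2m|g_i|\qquad(i\in S).$$
Minimality therefore gives
$$p(g_{S^c})\le p(w)-p(\hat x_S)\le\min\{m,\,2m\|g\|_1\}.$$
By Lemma 3.3, $\sigma_{2m}(g)\le\sigma_m(g_{S^c})\le2ma\|g\|_1$. Hence $\|g\|_1\le2ma\Lambda_1(2m)\|g\|_1$, and $g=0$.

The same argument applies to every smaller parameter. Finally, $\ker B$ contains no nonzero $2m$-sparse vector, so $w$ is the only $m$-sparse solution. $\square$

## 4. Limits of recovering gPC coefficients via TL1 minimization

We begin with a bound that needs no hypothesis on the entries of the matrix. It therefore covers every basis and every choice of collocation points.

**Theorem 4.1** (Arbitrary matrices). *Let $1\le M<N$, $2\le s\le N$ and $J=\log(1/(aN))\ge25$. Every $B\in\mathbb R^{M\times N}$ satisfies*
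$$\Gamma_1(B,a,s)\ge\frac J{8\log(eN/s)},\qquad\Gamma_2(B,a,s)\ge\frac J{24\sqrt M\log(eN/M)}.$$

The proof is in Appendix A.

**Corollary 4.2.** *Let $B\in\mathbb R^{M\times N}$ with $M<N$, and let $a>0$ and $2\le s\le N$. There is no finite $C_0$ for which (1.2) holds for all $x\in\mathbb R^N$. The same is true with $\sigma_s(x)$ in place of $P_a(x-x_{[s]})$.*

*Proof.* By Theorem 4.1, $\Gamma_2(B,a/L,s)\to\infty$ as $L\to\infty$. Also $P_a(x-x_{[s]})\le(1+1/a)\sigma_s(x)$. $\square$

**Remark 4.1.** The estimates for non-sparse vectors in [7, Theorems 4.1, 4.2, 4.4 and Remark 4.2] thus need a restriction on the size of $x$. Their proof uses the inequality $\sum_{j\ge2}\|h_{T_j}\|_2\le s^{-1/2}P_a(h_{T_0^c})$ from [19], where the data have been rescaled. Without rescaling it fails, since its left side is homogeneous and its right side is bounded.

### 4.1. Legendre collocation

For random collocation matrices the loss is a power of $1/a$. To apply Proposition 3.5 we need to control the null space constants at sparsities beyond those that $\ell_1$ minimization can recover.

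**Lemma 4.3.** *Let $\eta\in(0,1)$. There is $C_1=C_1(P,\eta)\ge1$ with the following property. If $1\le k\le N$ and $8Pk\le M$, then with probability at least $1-\eta$ the matrix $A$ satisfies*
$$\Lambda_2(k)\le C_1k^{-1/2}e^{9P\theta},\qquad\theta=\frac{k\log(eN/k)}M.$$

The proof is in Appendix B.

**Theorem 4.4** (Polynomial instability). *Fix $P\ge1$, $\eta\in(0,1)$ and $n_0>0$, and put $\gamma=1/(600P)$. There is $R_0=R_0(P,\eta,n_0)$ with the following property. Suppose that $M<N$, $n\ge n_0$ and*
$$R:=\min\Big\{\frac1{an},\frac NM\Big\}\ge R_0.$$
*Then, with probability at least $1-\eta$, there is an $x$ with $\|x\|_1\le1$ whose minimizer for the matrix $A$ is unique and satisfies*
$$\|\hat x-x\|_1\ge R^\gamma,\qquad\|\hat x-x\|_2\ge n^{-1/2}R^\gamma.$$
*The same $\hat x$ is the unique minimizer for all parameters in $(0,a]$, and it is the unique sparsest solution.*

*Proof.* Let $\tau=(\log R)/(288P)$, and take $R_0$ so large that $\tau\ge1$ and $n\tau\ge1$. Put $u=\lceil n\tau\rceil$ and $m=2u$. Since $\log R\le H$,
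$$n\le2m\le8n\tau\le M/(36P).$$
Apply Lemma 4.3 with $k=2m$. By (2.1), $\theta\le16\tau$, so $9P\theta\le\frac12\log R$. With probability at least $1-\eta$ we therefore have $\Lambda_1(2m)\le1+C_1R^{1/2}$. Also $2ma\le8\tau/R$. Hence $2ma\Lambda_1(2m)<1$ if $R_0$ is large.

On the other hand $N/(4u)\ge e^H$, so Lemma 3.2 gives
$$\Lambda_1(m)\ge\tfrac13e^{Hu/(2M)}\ge\tfrac13e^{\tau/2}=\tfrac13R^{1/(576P)}.$$
Proposition 3.5(ii) now supplies $x$, the uniqueness statements, and the bound $\|\hat x-x\|_1\ge\frac16R^{1/(576P)}$.

Outside the support of $\hat x$, the error has $\ell_1$ norm at most 1. That support has at most $m\le4n\tau$ elements, so
$$\|\hat x-x\|_2\ge\frac{\frac16R^{1/(576P)}-1}{\sqrt{4n\tau}}.$$
Both claims follow after enlarging $R_0$. $\square$

**Remark 4.2.** The adaptive rule of [7, Algorithm 2] keeps the sparsest solution found over a list of parameters. With exact minimizers and exact counting of nonzero entries, it returns the wrong vector of Theorem 4.4 whenever its list contains a value in $(0,a]$.

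**Theorem 4.5** (Sample complexity). *Fix $P\ge1$, $K\ge4$ and $\eta\in(0,1)$. There are $c,C>0$, depending only on $P,K,\eta$, such that the following holds for all $d\ge1$, $1\le s\le N$ and $a>0$. Put $\kappa=\min\{N,s+1/a\}$.*

(i) *If $M\ge C\kappa\log(eN/\kappa)$, then with probability at least $1-\eta$,*
$$\Gamma_1(A,a,s)\le4\quad\text{and}\quad\Gamma_2(A,a,s)\le(s+1/a)^{-1/2}.$$

(ii) *If $1\le M\le c\kappa\log(eN/\kappa)$, then $\Gamma_1(A,a,s)>K$ with probability at least $1-\eta$.*

*Proof.* (i) Let $k_0=\lceil s+1/a\rceil$ and $k=\min\{N,\lceil32e^4C_1^2\rceil k_0\}$. Then $k$ lies between $\kappa$ and a constant multiple of $\kappa$. For large $C$ we therefore have $M\ge8Pk\log(eN/k)$. By Lemma 4.3, $\Lambda_2(k)\le e^2C_1k^{-1/2}$ with probability at least $1-\eta$.

If $k=N$, this says that $\ker A=\{0\}$. Otherwise $\Lambda_2(0)\le\Lambda_2(k)\le1/(4\sqrt{2k_0})$, and Lemma 3.4 applies with $k_0$.

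(ii) Take $c\le1/(4e)$. The function $t\log(eN/t)$ is strictly increasing on $(0,N]$, so $M\le cN$. Moreover $n\le2c\kappa$, since otherwise (2.1) would give
$$M=nH\ge\tfrac12n\log(eN/n)>c\kappa\log(eN/\kappa).$$

We may assume that some realization of $A$ has $\Gamma_1\le K$. For that realization, Lemma 3.1 gives $\Lambda_1(2s)\le K$, and hence $2s\le M$. Lemma 3.2 and $N/M\ge4e$ then give
$$\log(3K)\ge\frac s{2M}\log\frac N{2M}\ge\frac s{4n}.$$
This inequality involves only the parameters. It implies $n\ge n_0:=1/(4\log(3K))$. For small $c$ it also implies $s\le8c\kappa\log(3K)\le\kappa/2$.

Consequently $1/a\ge\kappa/2\ge n/(4c)$, and the number $R$ in Theorem 4.4 is at least $1/(4c)$. Choose $c$ so that $R\ge R_0$ and $R^\gamma>K$. The vector given by that theorem has $\sigma_s(x)\le1$, which proves (ii). $\square$

**Remark 4.3.** The proof of (i) needs only $\sigma_s(x)\le1$, so the $s$ leading coefficients may be arbitrarily large. The lower bound (ii) concerns the $\ell_1$ error. For the $\ell_2$ error, Theorem 4.4 shows that the optimal rate $n^{-1/2}$ is lost once $1/(an)$ and $N/M$ are large. We have not optimized the exponent $\gamma$ or the dependence of the constants on $P$.

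### 4.2. The sharp exponent for Gaussian matrices

In this subsection $B$ has independent $\mathcal N(0,1/M)$ entries, and $\nu=\lceil n\rceil$. For these matrices the exponential growth rate of the null space constants can be found exactly.

**Lemma 4.6.** *For $\delta\in(0,1/10)$ there are $c,C>0$, depending only on $\delta$, with the following property. If $N\ge CM$ and $n\ge C$, then with probability at least $1-Ce^{-cM}$:*

(a) *$\|Bv\|_2\le5\|v\|_2$ for all $\nu$-sparse $v$.*

(b) *Every $y\in\mathbb R^M$ equals $Bv$ for some $v$ with $v_1=0$ and*
$$\sigma_m(v)\le C\sqrt n\,e^{-(1-2\delta)m/n}\|y\|_2\quad\text{for all }m\ge0.$$

(c) *For $0\le m\le\delta M/2$,*
$$c\,e^{(1-2\delta)m/n}\le\sqrt n\,\Lambda_2(m)\le C\,e^{(1+3\delta)m/n}.$$

The proof is in Appendix C.

**Theorem 4.7** (Gaussian matrices). *For $\varepsilon\in(0,1)$ there are $c,C>0$, depending only on $\varepsilon$, with the following property. Let $N\ge CM$ and $n\ge C$. With probability at least $1-Ce^{-cM}$,*
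$$c\,Q^{1-\varepsilon}\le\sqrt n\;\Gamma_2(B,a,s)\le C\,Q^{1+\varepsilon},\qquad Q=\max\Big\{1,\frac1{an}\Big\},$$
*simultaneously for all $0\le s\le cn$ and all $a>0$ with $Q\le(N/M)^c$. The same bounds hold with the worst-case $\ell_2$ error over $\|x\|_1\le1$ in place of $\Gamma_2$.*

*Proof.* Work on the event of Lemma 4.6 with $\delta=\varepsilon/11$, and assume $Q\le(N/M)^{\delta/8}$. Constants may change from line to line.

*Lower bound.* It suffices to find an $x$ with $\|x\|_1=1$ and a large error. For $x\in\ker B$ we have $\hat x=0$, so the error can equal $\Lambda_2(0)\ge cn^{-1/2}$. This settles bounded $Q$.

For large $Q$ we have $an=1/Q$. Let $1\le m\le\delta M/4$ and $\theta=m/n$. Proposition 3.5(i) and (c) give an $x$ with $\|x\|_1=1$ and
$$\sqrt n\,\|\hat x-x\|_2\ge c\,e^{(1-2\delta)\theta}-C\theta Q^{-1}e^{(2+6\delta)\theta}.$$
Since $\theta\le\delta^{-1}e^{\delta\theta}$, the second term is at most half the first whenever $e^{(1+9\delta)\theta}\le c_1Q$, for a suitable $c_1\in(0,1]$.

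Take the largest integer $m$ satisfying this last inequality. For $Q\ge e^2/c_1$ we have $1\le m\le n\log Q\le\delta M/4$ and $e^{(1+9\delta)\theta}\ge c_1e^{-2}Q$. Hence
$$\sqrt n\,\|\hat x-x\|_2\ge c\,Q^{(1-2\delta)/(1+9\delta)}\ge c\,Q^{1-11\delta}.$$

*Upper bound.* Let $\sigma=\sigma_s(x)\le1$ and $t=\sigma/(an)\le Q$. By (c) with $m=0$, the hypothesis on $\Lambda_2(0)$ in Lemma 3.4 holds for $k=\lfloor c_2n\rfloor$ with some $c_2>0$. We may assume $k\ge c_2n/2$ and $s\le c_2n/4$. If $t\le c_2/4$, that lemma gives $\|\hat x-x\|_2\le C\sigma/\sqrt n$.

Now let $t>c_2/4$, and write $t_+=\max\{1,t\}$. By (3.1) and (a), the vector $y=B(x-x_{[s+\nu]})$ has $\|y\|_2\le5\sigma/\sqrt n$. Take $v$ from (b), and put
$$m=\Big\lceil\frac{n\log t_+}{1-2\delta}\Big\rceil.$$
Then $\sigma_m(v)\le C\sigma/t_+\le Can$. The vector $x_{[s+\nu]}+v$ is feasible, so
$$p(\hat x)\le s+\nu+m+\sigma_m(v)/a\le m'$$
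for an integer $m'\le m+Cn$. By Lemma 3.3,
$$\sigma_{m'+s}(\hat x-x)\le am'+\sigma\le C\sigma\,\frac{1+\log t_+}t+\sigma\le C\sigma.$$
For large $N/M$ we have $m'+s\le(2\log Q+C)M/H\le\delta M/2$. Therefore (c) gives
$$\sqrt n\,\|\hat x-x\|_2\le C\sigma\,Q^{(1+3\delta)/(1-2\delta)}\le C\sigma\,Q^{1+7\delta}.\qquad\square$$

**Remark 4.4.** Proposition 3.5(i), Theorem 4.1 and the lower bound in Theorem 4.7 use only one property of $\hat x$: that $p(\hat x)\le\|w\|_0$ for every feasible $w$. They therefore hold for the minimizers of every penalty $\sum_i\psi(|v_i|)$ with $\psi(0)=0$ and $t/(a+t)\le\psi(t)\le1$. Examples are the capped $\ell_1$ penalty $\psi(t)=\min\{t/a,1\}$ and the $\ell_0$ count.

## 5. Conclusion

For compressible vectors of $\ell_1$ norm at most $L$, the TL1 parameter acts like an additional sparsity $L/a$. For uniform random Legendre collocation of fixed degree, this determines up to constants the number of samples needed for $\ell_1$ instance optimality. For Gaussian matrices, in the range of Theorem 4.7, the loss below this threshold has exponent one.

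Two questions remain open. We do not know the sharp exponent of the $\ell_2$ loss for Legendre matrices. For arbitrary matrices we have proved only a logarithmic loss, and we do not know whether specially designed matrices can avoid a polynomial one.

## Appendix A. Proof of Theorem 4.1

We take a shortest approximate linear dependence among the columns, remove a few of its entries, and perturb the rest at random. The perturbed vector has essentially no other representation that is as sparse. This is a quantitative form of the identifiability of generic sparse vectors from barely more measurements than nonzero entries (cf. [17]).

Let $r$ be the least integer for which some nonzero $h\in\ker B$ satisfies $\sigma_r(h)\le\|h\|_1/J$. Then $1\le r\le M+1\le N$ and $\Lambda_1(r-1)\le J$. Fix such an $h$ with $\|h\|_1=1/2$, and put
$$j=\Big\lfloor\frac{2r\log(eN/r)}J\Big\rfloor+1,\qquad m=\max\{r-1-j,\,0\}.$$
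Let $S$ index the $m$ largest entries of $h$.

*Step 1. There is a vector $\xi$ supported on $S$, with $\|\xi\|_1\le1/(2J)$, such that every minimizer for the data of $w=h_S+\xi$ satisfies $\|\hat x-w\|_1\le1/8$.*

If $m=0$, then $w=\hat x=0$. So assume $m\ge1$, in which case $m+j=r-1$. Draw $\xi$ uniformly from $[-\tau,\tau]^S$, where $\tau=1/(2mJ)$.

Consider a set $S'$ with $|S'|=m$ and $|S\setminus S'|\ge j$. Call $\xi$ *bad for $S'$* if there is a $y$ with
$$By=B(h_S+\xi),\qquad\|y_{(S')^c}\|_1\le ma.$$
The bad vectors form a convex set. Fix $Y\subset S\setminus S'$ with $|Y|=j$. Suppose that $\xi$ and $\xi'$ are bad, with witnesses $y$ and $y'$, and that they agree outside $Y$. Then
$$g=(y-y')-(\xi-\xi')\in\ker B.$$
Outside the set $S'\cup Y$, which has size $r-1$, the vector $g$ has $\ell_1$ norm at most $2ma$. Hence $\|g\|_1\le2maJ$, and
$$\|\xi-\xi'\|_1\le\|g_Y\|_1+\|(y-y')_Y\|_1\le4maJ.$$

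Once the coordinates outside $Y$ are fixed, the bad values of $\xi_Y$ therefore lie in an $\ell_1$ ball of radius $4maJ$ in $\mathbb R^Y$. Using $j!\ge(j/e)^j$, $j\ge2m/J$ and $ma\le Na=e^{-J}$, we obtain
$$\mathbb P(\xi\text{ is bad for }S')\le\frac{(8maJ)^j}{j!\,(2\tau)^j}\le\Big(\frac{8em^2aJ^2}j\Big)^j\le\big(4eJ^3e^{-J}\big)^j.$$
For $J\ge25$ we have $4eJ^3\le e^{J/2}$. So this probability is at most $e^{-jJ/2}<(eN/r)^{-r}$. There are at most $\binom Nm\le(eN/r)^r$ sets $S'$, and hence some $\xi$ is bad for none of them.

Fix this $\xi$. A minimizer has $p(\hat x)\le\|w\|_0\le m$, so $\sigma_m(\hat x)\le ma$ by Lemma 3.3. Let $S'$ index its $m$ largest entries. By the choice of $\xi$, we have $|S\setminus S'|<j$, and hence $|S\cup S'|\le r-1$. Thus $\sigma_{r-1}(\hat x-w)\le ma$, and
$$\|\hat x-w\|_1\le Jma\le Je^{-J}\le1/8.$$

*Step 2. The bad vector.* Let $x=w-h=\xi-h_{S^c}$. Then $Bx=Bw$, $\|x\|_1\le1$, and $\hat x-x=h+(\hat x-w)$. On the positions of the $r$ largest entries of $h$, the error has $\ell_1$ norm at least $\frac12-\frac1{2J}-\frac18\ge\frac14$. Therefore
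$$\|\hat x-x\|_1\ge\frac14,\qquad\|\hat x-x\|_2\ge\frac1{4\sqrt r}.$$

Next, $\sigma_s(x)\le\|\xi\|_1+\sigma_{m+s}(h)$. If $r\le m+s$, this is at most $1/J$. Otherwise $r>s$, and $r-m-s\le j-1$ because $s\ge2$. The entries of $h$ ranked $m+s+1,\dots,r$ are the smallest among its $r$ largest. Their $\ell_1$ norm is thus at most $(j-1)/(2r)\le\log(eN/r)/J$. In both cases,
$$\sigma_s(x)\le\frac2J\log\frac{eN}{\max\{r,s\}}.$$

This proves the bound on $\Gamma_1$, and it gives $\Gamma_2\ge J/(8\sqrt r\log(eN/r))$. The function $\sqrt t\log(e^2N/t)$ increases on $(0,N]$, so
$$\sqrt r\log\frac{eN}r\le\sqrt{M+1}\,\log\frac{e^2N}{M+1}\le3\sqrt M\log\frac{eN}M.\qquad\square$$

## Appendix B. Proof of Lemma 4.3

Small-ball estimates were used for $\ell_1$ recovery in [9]. Here we need them at all small scales. We use the Carbery–Wright inequality [1]: if $f$ is a polynomial of degree at most $P$, $z$ is uniform on a convex body, and $\mathbb Ef(z)^2=1$, then
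$$\mathbb P(|f(z)|\le t)\le C_*P\,t^{1/P}\qquad(t>0),$$
where $C_*$ is an absolute constant.

Let $\Sigma$ be the set of $2k$-sparse Euclidean unit vectors. Put $\|v\|_A=\|Av\|_1/M$ and $\beta=\sup_{v\in\Sigma}\|v\|_A$.

*Upper estimate.* Orthonormality gives $\mathbb E\|v\|_A\le1$ on $\Sigma$. Let $Y_j=M^{-1}\sum_i\epsilon_i\Phi_j(z^i)$, with independent random signs $\epsilon_i$. Symmetrization and contraction give
$$\mathbb E\beta\le1+2\,\mathbb E\sup_{v\in\Sigma}\langle v,Y\rangle\le1+2\sqrt2\,\mathbb E\|Y_{[k]}\|_2.$$
Each $Y_j$ is subgaussian with variance proxy $3^P/M$, so $\mathbb E\exp\big(MY_j^2/(4\cdot3^P)\big)\le\sqrt2$. By Jensen's inequality,
$$\exp\Big(\frac{M\,\mathbb E\|Y_{[k]}\|_2^2}{4\cdot3^Pk}\Big)\le\frac1k\sum_{j=1}^N\mathbb E\exp\Big(\frac{MY_j^2}{4\cdot3^P}\Big)\le\frac{eN}k.$$
Hence $\mathbb E\beta\le1+6\sqrt{3^P\theta}\le7\cdot3^{P/2}e^{\theta/2}$. By Markov's inequality, with probability at least $1-\eta/2$,
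$$\beta\le\beta_0:=14\,\eta^{-1}3^{P/2}e^{\theta/2}.$$

*Lower estimate.* Fix $v\in\Sigma$ and $0<t\le1$. If $\|v\|_A\le t$, then at least half of the entries of $Av$ have modulus at most $2t$. The rows are independent, so
$$\mathbb P(\|v\|_A\le t)\le2^M\big(C_*P(2t)^{1/P}\big)^{M/2}\le\big(8C_*P\,t^{1/P}\big)^{M/2}.$$
For each support of size $\min\{2k,N\}$, take a $t/(2\beta_0)$-net of its unit sphere. The total number of net points can be taken to be at most
$$\binom Nk^2(5\beta_0/t)^{2k}\le e^{2\theta M}(5\beta_0/t)^{M/(4P)}.$$
The probability that some net point has $\|v\|_A\le t$ is therefore at most
$$\Big[e^{2\theta}(8C_*P)^{1/2}(5\beta_0t)^{1/(4P)}\Big]^M.$$
Choose $t=c\beta_0^{-1}e^{-8P\theta}$, with $c=c(P,\eta)\le1$ so small that the bracket is at most $\eta/2$. With probability at least $1-\eta$ we then have $t/2\le\|v\|_A\le\beta_0$ on all of $\Sigma$.

*The null space constant.* For $h\in\ker A$, (3.1) gives
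$$\tfrac t2\|h_{[2k]}\|_2\le\|h_{[2k]}\|_A=\|h-h_{[2k]}\|_A\le\beta_0\sigma_k(h)/\sqrt k,$$
and also $\|h-h_{[2k]}\|_2\le\sigma_k(h)/\sqrt k$. Thus $\sqrt k\,\Lambda_2(k)\le1+2\beta_0/t\le C_1e^{9P\theta}$. $\square$

## Appendix C. Proof of Lemma 4.6

Part (b) combines the quotient property of Gaussian matrices [15] with successive greedy approximation, as in sparse regression codes [14]. We give a proof because we need the sharp exponent uniformly in $y$.

We use two standard bounds for an $M\times k$ submatrix $B_T$. The first is [5, Theorem 9.26]:
$$\mathbb P\big(\|B_T\|>1+\sqrt{k/M}+t\big)\le e^{-Mt^2/2}.\tag{C.1}$$
The second follows from [8, Proposition A.3]. For $2\le k\le M/2$ and $2et\le1$,
$$\mathbb P\big(s_{\min}(B_T)\le t\big)\le\Big(\frac{eMt}{M-k+1}\Big)^{M-k+1}\le(2et)^{M-k}.\tag{C.2}$$

Put $D=N/M$. If $D$ is large, then $\nu\le\delta M/2$, and (2.1) gives
$$\log\binom Nk\le(1+\delta)Mk/n\qquad(n\le k\le N).\tag{C.3}$$

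(a) By (C.3) there are at most $e^{3M}$ supports of size $\nu$. Apply (C.1) with $t=3$ and take a union bound.

(b) Write $B_i$ for the columns of $B$. With probability at least $1-Ce^{-cM}$,
$$\|B\|\le3\sqrt D\qquad\text{and}\qquad\max_i\|B_i\|_2^2\le1+\delta.$$
The first bound follows from (C.1). For the second, each column fails with probability at most $e^{-\delta^2M/8}$, while $\log N\le M/n+\log M\le\delta^2M/16$ for large $n$.

Let $u=\sqrt{2(1-\delta)H}$. For a fixed unit vector $y'$, the number of indices $i\ge2$ with $\sqrt M|\langle B_i,y'\rangle|\ge u+1$ is binomial. Its mean is at least $cNe^{-(u+2)^2/2}$, which exceeds $MD^{\delta/2}\ge2M$ for large $D$. By Chernoff's bound, this number is less than $M$ with probability at most $\exp(-MD^{\delta/2}/8)$.

The unit sphere has a $1/(4\sqrt D)$-net with at most $(9\sqrt D)^M$ points. For large $D$, with probability at least $1-e^{-M}$, every net point has at least $M$ such indices. If $y$ is any unit vector and $y'$ is a nearest net point, then
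$$\sum_iM\langle B_i,y-y'\rangle^2\le9M/16<M.$$
So one of those indices has $\sqrt M|\langle B_i,y-y'\rangle|<1$. We conclude that
$$\max_{i\ge2}|\langle B_i,y\rangle|\ge\lambda\|y\|_2\quad\text{for all }y\in\mathbb R^M,\qquad\lambda=\sqrt{2(1-\delta)/n}.$$

Starting from $y^0=y$, choose an index $i_t\ge2$ and a sign $\epsilon_t$ with $\epsilon_t\langle B_{i_t},y^t\rangle\ge\lambda\|y^t\|_2$. Set $y^{t+1}=y^t-\epsilon_t\lambda\|y^t\|_2B_{i_t}$. Then
$$\|y^{t+1}\|_2^2\le\big(1-(1-\delta)\lambda^2\big)\|y^t\|_2^2,$$
so $\|y^t\|_2\le e^{-(1-2\delta)t/n}\|y\|_2$. The vector $v=\sum_{t\ge0}\epsilon_t\lambda\|y^t\|_2\,e_{i_t}$ satisfies $Bv=y$ and $v_1=0$. Moreover $\sigma_m(v)\le\lambda\sum_{t\ge m}\|y^t\|_2$, which gives (b).

(c) For the lower bound, apply (b) to $y=B_1$. The kernel vector $h=e_1-v$ has $\|h\|_2\ge1$ and $\sigma_0(h)\le C\sqrt n$. For $m\ge1$ it has $\sigma_m(h)\le\sigma_{m-1}(v)\le C\sqrt n\,e^{-(1-2\delta)m/n}$.

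For the upper bound, let $t_k=e^{-5}e^{-(1+3\delta)k/n}$ for $n\le k\le\delta M$. We have $(1+3\delta)(1-\delta)\ge1+\delta$. So (C.2) and (C.3) show that some $T$ of size $k$ has $s_{\min}(B_T)\le t_k$ with probability at most $(2e^{-4})^{M/2}$. The sum of these probabilities over $k$ is at most $e^{-M}$.

Outside this event, let $h\in\ker B$ and $k=m+\nu\le\delta M$. By (3.1) and (a),
$$t_k\|h_{[k]}\|_2\le\|B(h-h_{[k]})\|_2\le5\sigma_m(h)/\sqrt n,\qquad\|h-h_{[k]}\|_2\le\sigma_m(h)/\sqrt n.$$
Hence $\sqrt n\,\Lambda_2(m)\le1+5/t_k\le Ce^{(1+3\delta)m/n}$. $\square$
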